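# Sequence Datalog without Tuples: Squares, Cubes, and Two Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamer, Hidders, Paredaens and Van den Bussche proved that Sequence Datalog needs only unary relations, and gave a relational algebra for its nonrecursive part. Tuples survive in both results, as valuations of rules and as intermediate results of the algebra. We determine how far they can be removed, for queries on sets of flat sequences.

Consider the algebra of finite languages with union, intersection, concatenation, quotients, substrings, selection of single letters, and the powers $L\mapsto\{x^e \mid x\in L\}$ for $e$ in a set $D\subseteq\{2,3,\dots\}$. We show that it captures nonrecursive Sequence Datalog without negation if and only if $\gcd D=1$. Thus squares and cubes suffice, but no single power does. If difference is added, any single power suffices to capture the nonrecursive programs with negation.

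It follows that two variables per rule suffice in every fragment with intermediate predicates, recursive or not. One variable does not suffice. Over finite alphabets with at least two letters, the same gcd condition determines when these operations generate the languages expressible by word equations.

## 1 Introduction

Concatenation has long been known to let one sequence do the work of several [10]. Aamer et al. [1] establish such a result for Sequence Datalog, the query language of Bonner and Mecca [2]. They encode a pair $(x,y)$ by the sequence $xayaxby$, and conclude that predicates of arity above one are redundant.

This removes tuples from the stored relations, but leaves them in two other places.

- A rule may have any number of variables, so evaluating its body is a join of unbounded width.
- The algebra that [1] proves equivalent to the nonrecursive programs has Cartesian product, and operates on relations of unbounded arity.

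We ask whether tuples can be removed from these places too. An algebra without tuples operates on sets of sequences, that is, on languages. The obvious operators are the classical ones: Boolean operations, concatenation, quotients and substrings. None of them can copy a sequence, so we add the simplest operators that can,
$$\mathrm{pow}_e(L)=\{x^e\mid x\in L\}.$$
These are special cases of the generalized projection of [1].

The main obstacle is that a database may contain every atomic value, so no letter can be reserved as a separator. With negation, a separator can be computed from the input. Without negation, the answer turns out to depend on the arithmetic of the exponents.

We prove the following, for the flat unary queries of [1].

1. Without difference, an algebra whose exponents have a common divisor $d>1$ cannot compute $\mathrm{pow}_{d+1}$. In particular, cubes cannot be obtained from squares. This lower bound persists if we add every one-variable projection that makes a multiple of $d$ copies.
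2. This is the only obstruction for powers. If the exponents have greatest common divisor one, the algebra expresses every nonrecursive program without negation.
3. With difference, one power is necessary and sufficient to express every nonrecursive program.
4. In every fragment with intermediate predicates, two variables per rule suffice. This is optimal, and without intermediate predicates no fixed number suffices.
5. Over a finite alphabet $\Sigma$ with at least two letters, the languages expressible by word equations are exactly those generated from $\Sigma^*$ and the finite languages by union, intersection, concatenation, quotients, $\mathrm{pow}_2$ and $\mathrm{pow}_3$. Neither power can be omitted.

Table 1 collects the first three results.

| Exponents $D$ | Without difference, for nonrecursive programs without negation | With difference, for all nonrecursive programs |
|---|---|---|
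| $D=\emptyset$ | incomplete | incomplete |
| $\gcd D>1$ | incomplete | complete |
| $\gcd D=1$ | complete | complete |

*Table 1: Completeness of the language algebras.*

The closest earlier results are Theorems 4.2 and 7.1 of [1], on arity and on the algebra, which we strengthen for flat unary queries. The fourth result may be compared with the theorem of Tarski and Givant [11] that three variables suffice for first-order logic in the presence of pairing. The class in the fifth result was studied by Karhumäki, Mignosi and Plandowski [7], who also showed that the number of unknowns in an equation yields an infinite hierarchy [8]. We know of no earlier description of that class by operations of this kind.

Sections 2 and 3 recall Sequence Datalog and define the algebras. Section 4 contains the simulations and Section 5 the lower bounds. They are combined in Section 6 and applied to word equations in Section 7. Section 8 discusses further related work and open questions.

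## 2 Sequence Datalog

### 2.1 Paths and programs

We follow [1]. Fix an infinite set $\mathbf{dom}$ of *atomic values*, or letters, and two distinct letters $a$ and $b$. A *flat path* is a word over $\mathbf{dom}$. General paths may also contain *packed values* $\langle p\rangle$, with $p$ a path. Paths are flat unless stated otherwise. We write $\epsilon$ for the empty path and denote concatenation by juxtaposition.

*Path expressions* are built like paths, but may contain path variables $x,y,\dots$ and atomic variables $@x,@y,\dots$. The latter range over letters. The head of a rule is a predicate applied to path expressions. Its body consists of such predicates and of equations between path expressions, each possibly negated.

A variable is *limited* if it occurs in a positive body predicate or, inductively, in one side of a positive equation whose other side has only limited variables. Rules must be *safe*, meaning that all their variables are limited. Programs have stratified negation and the usual least-model semantics, and must terminate with finite relations. When we count the variables of a rule, we count both kinds.

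### 2.2 Features and queries

A *fragment* is a set of features from the following list: arity above one ($\mathsf A$), equations ($\mathsf E$), intermediate predicates ($\mathsf I$), negation ($\mathsf N$), packing ($\mathsf P$), and recursion ($\mathsf R$). A program without $\mathsf I$ defines no relation other than its output.

A *query* maps finite flat relations of arity at most one to another such relation. We identify a nullary relation with a subset of $\{\epsilon\}$, so queries map finite languages to a finite language.

We use two results from [1].

**Fact 2.1** ([1, Lemma 4.1]). *The map $(x,y)\mapsto xayaxby$ is injective.*

**Fact 2.2** ([1, Theorems 4.2 and 4.15]). *Every query computable in a fragment $F$ is computable in $F-\{\mathsf A,\mathsf P\}$.*

## 3 Language algebras

Let $D\subseteq\{2,3,\dots\}$. The expressions of the *language algebra* $\mathrm{LA}(D)$ are built from relation names and finite constant languages using the following operators.

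- **Union, intersection and concatenation**, the last written $LL'$.
- **Quotients:** $L\backslash L'=\{w\mid uw\in L' \text{ for some } u\in L\}$ and $L/L'=\{w\mid wu\in L\text{ for some }u\in L'\}$.
- **Substrings:** $\mathrm{sub}(L)$ is the set of contiguous substrings of paths in $L$.
- **Letters:** $\mathrm{atom}(L)$ is the set of paths of length one in $L$.
- **Powers:** $\mathrm{pow}_e(L)$, for $e\in D$.

The algebra $\mathrm{LA}^-(D)$ also has difference, written $L-L'$. We write a singleton language as its element. For a function $\alpha$ on paths, we write $\alpha(L)$ for $\{\alpha(x)\mid x\in L\}$.

**Example 3.1.** A running example of [1] asks for the paths in $R$ that consist only of $a$'s. The equation $xx=ayya$ says that $x=ay=ya$, so this query is expressed by
$$R\cap \mathrm{sub}\bigl(\{\epsilon\}\cup(\mathrm{pow}_2(R)\cap a\,\mathrm{pow}_2(\mathrm{sub}(R))\,a)\bigr).$$

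**Lemma 3.2.** *Every expression of $\mathrm{LA}(D)$ is equivalent to a program in $\{\mathsf I\}$ with at most two variables per rule. The same holds for $\mathrm{LA}^-(D)$ and $\{\mathsf I,\mathsf N\}$.*

*Proof.* Concatenation is the rule $T(xy)\leftarrow L(x),L'(y)$. Left quotient is $T(y)\leftarrow L(x),L'(xy)$, and right quotient is symmetric. Substrings are computed by $T'(x)\leftarrow L(xy)$ and $T(y)\leftarrow T'(xy)$. The other operators need at most one variable. ∎

Our subject is the converse. We call $\mathrm{LA}(D)$ *complete* if it expresses every query computed by a nonrecursive program without negation. We call $\mathrm{LA}^-(D)$ *complete* if it expresses every query computed by a nonrecursive program. We use the convention $\gcd\emptyset=0$.

## 4 Expressibility results

In Sections 4.1–4.4 we assume that $D$ is nonempty and fix some $e\in D$. We first reduce completeness to the existence of a suitable encoding of paths. We then construct encodings with and without difference.

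### 4.1 Tables

A set of paths is a *$K$-code* if no path has two different factorizations into at most $K$ of its members.

Suppose we have finitely many expressible languages, called *column types*, whose union is a $K$-code on every instance. A *table of width $n\le K$* is a subset of a fixed product $T_1\cdots T_n$ of column types. Each of its paths is a *row*, and can be read in exactly one way as an $n$-tuple. So a table represents a relation.

**Lemma 4.1.** *Let $K\ge 3ek$. Cartesian product, equality selection and projection on tables are expressible in $\mathrm{LA}(D)$, provided arguments and results have width at most $k$. Projections may reorder and repeat columns.*

*Proof.* Product is concatenation. If $t\subseteq T_1\cdots T_n$ and $n\le K$, then by the code property
$$\bigl(((T_1\cdots T_i)\backslash t)/(T_{j+1}\cdots T_n)\bigr)\cap T_{i+1}\cdots T_j$$
is the projection of $t$ on the interval of columns $i+1,\dots,j$.

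If $n\le 3k$, we may apply this to $\mathrm{pow}_e(t)$, whose width is at most $K$. This yields any interval of a row written twice. In particular we can rotate the columns. We can also delete any column, by rotating it to the end, dropping it, and rotating back.

Now let $n\le k$. To append a copy of column $i\le n$, take the row followed by its first $i$ columns, and delete the $i-1$ unwanted ones. An arbitrary projection is obtained by appending the required columns one at a time and dropping the original $n$. In this process $\mathrm{pow}_e$ is applied only to tables of width at most $3k$.

To select the rows whose columns $i$ and $j$ agree, intersect $t$ with the projection of $t$ that replaces column $j$ by column $i$. ∎

Hence we can also join tables.

### 4.2 Encodings

**Definition 4.2.** An algebra *has encodings* if for every $k$ there are three expressions with the following property. For every finite language $U$ there is an injective map $\gamma$ from $U$ to paths such that $\gamma(U)$ is a $3ek$-code, and the expressions compute:

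1. $\gamma(L)$ from $U$ and $L$, for all $L\subseteq U$;
2. $L$ from $U$ and $\gamma(L)$, for all $L\subseteq U$;
3. from $U$, the table $\mathit{Cat}=\{\gamma(x)\gamma(y)\gamma(z)\mid x,y,z\in U,\ xy=z\}$.

We will take for $U$ a set containing all values that a rule can use. For a rule $\rho$ without arity and packing, let $U_0$ consist of $\epsilon$, the letters in $\rho$, and all substrings of paths in the relations occurring positively in its body. Every concatenation $U_0\cdots U_0$ is closed under substrings.

By induction on the definition of limited variables, there is one such concatenation $U_\rho$, with a number of factors depending only on $\rho$, that has the following property. Under any valuation satisfying the positive literals of $\rho$, the values of all path expressions in $\rho$ lie in $U_\rho$, and so do their substrings. The language $U_\rho$ is expressible without difference.

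**Lemma 4.3.** *If $\mathrm{LA}(D)$ or $\mathrm{LA}^-(D)$ has encodings, then it is complete.*

*Proof.* By Fact 2.2, we may assume that the program uses neither arity nor packing. It is nonrecursive, so it suffices to express the result of one rule $\rho$ in terms of its body relations.

Let $U=U_\rho$. Take a product of copies of $\gamma(U)$, with one column for $\epsilon$, for each variable and letter of $\rho$, and for each prefix of each path expression in $\rho$. Choose $k$ to exceed the number of columns by three.

Joins with $\mathit{Cat}$ force each nonempty prefix to be the concatenation of the preceding prefix and its last symbol. Joins with encoded singletons fix the columns of $\epsilon$ and of the letters. Joins with $\gamma(\mathrm{atom}(U))$ restrict the atomic variables. A positive predicate over $R$ is enforced by a join with $\gamma(U\cap R)$, and an equation by a selection. Negative literals, if present, are enforced by difference. Finally, project on the column of the head and decode. ∎

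### 4.3 One power, with difference

Here we can use a device of Quine [10], and take as separator a run of letters that is too long to occur in the data.

**Theorem 4.4.** *If $D\neq\emptyset$, then $\mathrm{LA}^-(D)$ is complete.*

*Proof.* Given $U$, let $V=\mathrm{sub}((U\cup\{\epsilon\})(U\cup\{\epsilon\}))$. The language
$$A=V-V\,(\mathrm{atom}(V)-\{a\})\,V$$
equals $\{\epsilon,a,\dots,a^{m-1}\}$, where $a^m$ is the shortest power of $a$ outside $V$. Then $Aa-A=\{a^m\}$, so the singleton containing $s=ba^mb$ is expressible.

Put $\gamma(x)=xs$. In a path $x_1s\cdots x_ns$ with all $x_i\in V$, the only occurrences of $a^m$ are those in the displayed copies of $s$. So $\gamma(V)$ is a $K$-code for every $K$. We encode by concatenating $s$, and decode by a right quotient with $s$.

By Lemma 4.1, the table $t=\{xsxs\mid x\in U\}$ is expressible. Then
$$(t/s)\,t=\{\gamma(x)\gamma(xy)\gamma(y)\mid x,y\in U\}.$$
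Intersecting with $\gamma(U)\gamma(U)\gamma(U)$ and reordering the columns gives $\mathit{Cat}$. Now apply Lemma 4.3. ∎

### 4.4 Coprime powers, without difference

Without a separator, we make a path recognizable by repeating it many times. The construction has three steps.

1. Highly periodic paths with marked ends form a $K$-code.
2. The numbers of repetitions can be added and subtracted. With coprime exponents we can therefore get back to a single copy.
3. Single copies let us define the table $\mathit{Cat}$.

Fix $k$, where without loss of generality $k\ge e+20$. Put $K=3ek$ and $n_0=24K$.

#### 4.4.1 Blocks

For $n\ge1$ define
$$r_n(x)=(xa)^{n-1}x,\qquad C_n(x)=b\,r_n(x)\,b .$$
Both maps are injective, and
$$r_m(x)\,a\,r_n(x)=r_{m+n}(x),\qquad r_m(r_n(x))=r_{mn}(x),\qquad |C_n(x)|=n(|x|+1)+1 .$$
A *block* is a path $C_n(x)$ with $n\ge n_0$. Its *interior* is $r_n(x)$.

We use the theorem of Fine and Wilf [5]: a word with periods $p$ and $q$ and length at least $p+q$ has period $\gcd(p,q)$.

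**Lemma 4.5.** *Consider two occurrences of blocks in a path, both of length at most $\ell$. If they share at least $4\ell/n_0$ positions, then they are the same occurrence.*

*Proof.* Let the blocks be $C_m(x)$ and $C_n(y)$. Their interiors have periods $p=|x|+1$ and $q=|y|+1$, both at most $\ell/n_0$. The interiors share at least $4\ell/n_0-2\ge p+q$ positions, so the shared part has period $g=\gcd(p,q)$.

The shared part contains a full period of each interior, and $g$ divides both $p$ and $q$. Hence each interior has period $g$. They overlap in at least $g$ positions, so their union also has period $g$.

Each end letter $b$ of the first block is at distance $p$ from a letter $a$ in its interior. It therefore cannot lie in the union of the interiors. The same holds for the second block. So neither block has an end in the interior of the other, and as their interiors overlap, they coincide. ∎

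Let $t_0,\dots,t_3$ be the four words of length two over $\{a,b\}$. For a number $M\ge n_0$, to be chosen later, define the *handles*
$$H_i(x)=b\,C_M(x)\,t_i\,b\qquad(i=0,\dots,3).$$
A *format* chooses, for each $i$, one of the three maps $H_i(x)$, $\,H_i(x)\,x$ and $x\,H_i(x)$. We denote the chosen map by $\alpha_i(x)$.

**Lemma 4.6.**

1. *The blocks together with $a$ and $b$ form a $K$-code.*
2. *In any fixed format, a path has at most one representation $\alpha_{i_1}(x_1)\cdots\alpha_{i_n}(x_n)$ with $n\le K$.*

*Proof.* We start with the second statement. Take two representations of a nonempty path. Cut each factor $\alpha_i(x)$ into at most six pieces: its block, four letters, and possibly the single copy of $x$.

Let $B$ be a longest block piece in the two representations, say in the first, and let $\ell$ be its length. Some piece of the second representation shares at least $\ell/(6K)=4\ell/n_0$ positions with $B$. The letters and single copies have length at most $\ell/n_0$, so this piece is a block piece. By Lemma 4.5 it coincides with $B$.

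The block $B$ determines $x$, and the two letters after it determine $i$. So both representations have the same factor $\alpha_i(x)$ in the same place. Apply induction to the parts on its left and right.

The first statement follows by the same argument. If neither factorization contains a block, both are the factorization into letters. ∎

#### 4.4.2 Adding and subtracting exponents

Call $n$ *available* if the operator $L\mapsto r_n(L)$ is expressible in $\mathrm{LA}(D)$. Every $n\in D$ is available, since $r_n(L)=\mathrm{pow}_n(La)/a$. Products of available numbers are available. The tables in this subsection use the code of Lemma 4.6(1).

**Lemma 4.7.** *If $m\ge n_0$ is available and $j\geq 1$, then the table $\tau_j=\{C_m(x)\,C_{jm}(x)\mid x\in U\}$ is expressible from $U$.*

*Proof.* Since $C_{im}(x)=C_m(r_i(x))$, a column holding $C_{im}(x)$ can be given the type $C_m(UaU\cdots aU)$, with $i$ copies of $U$. This type is expressible and consists of blocks.

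We obtain $\tau_1$ by repeating a column. Given $\tau_j$, remove the first and last letter of each row by quotients with $b$. This leaves the paths $r_m(x)\,bb\,r_{jm}(x)$. Apply the map $C_e$, which is expressible because $e$ is available. The result has the rows
$$C_m(x)\;C_{(j+1)m}(x)^{e-1}\;C_{jm}(x).$$
Its first two columns form $\tau_{j+1}$. ∎

Subtraction is harder, because the two arguments of a quotient need not come from the same path.

**Example 4.8.** One might hope that $\mathrm{pow}_3(L)/\mathrm{pow}_2(L)=L$. But for $L=\{a,baa\}$ the quotient also contains $baabaab$, obtained by removing the square of the short path from the cube of the long one.

We will intersect two quotients whose unintended results are disjoint.

**Lemma 4.9.** *Let $M,N\ge n_0$ be available, and let $d=\gcd(M,N)$. Let $G(x)$ be a fixed product of at most ten factors, each equal to $C_M(x)$, $a$ or $b$. Then there are expressions that, for all finite $L\subseteq U$, compute from $U$ and $C_M(L)$ the languages*
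$$\{G(x)\,b\,r_d(x)\mid x\in L\}\qquad\text{and}\qquad\{r_d(x)\,b\,G(x)\mid x\in L\}.$$

*Proof.* By left–right symmetry, it suffices to treat the first language. Choose a multiple $P$ of $M$ and a multiple $Q$ of $N$ with $P-Q=d$ and $Q\ge M$. Then $Q<P\le 2Q$.

Lemma 4.7 gives tables pairing $C_M(x)$ with $C_P(x)$ and with $C_{MN}(x)$. It also gives tables pairing $C_N(x)$ with $C_Q(x)$ and with $C_{MN}(x)$. Each $C_n$ is injective, so joining these four tables with $C_M(L)$ yields the rows $C_M(x)C_P(x)C_Q(x)$ for $x\in L$. For $j=1,2$, we can therefore express
$$X_j=\{G(x)\,C_P(x)\,C_Q(x)^j\mid x\in L\},\qquad Y_j=\{a\,r_Q(u)\,b\,C_Q(u)^j\mid u\in U\}.$$
Here $Y_j$ is obtained from the rows $C_Q(u)^{j+1}$ by replacing their first letter by $a$.

We claim that the required language is
$$(X_1/Y_1)\cap(X_2/Y_2).$$
It contains all required paths, because $r_P(x)=r_d(x)\,a\,r_Q(x)$. Conversely, let $w$ belong to it. For $j=1,2$ there are $x_j\in L$ and $u_j\in U$ with
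$$w\;a\,r_Q(u_j)\,b\,C_Q(u_j)^j=G(x_j)\,C_P(x_j)\,C_Q(x_j)^j. \tag{1}$$
If $u_j=x_j$ for some $j$, then $w$ has the required form. Suppose that $u_j\ne x_j$ for both $j$.

The blocks $C_Q(u_j)$ and $C_Q(x_j)$ are then different suffixes of one path. By Lemma 4.5, one is more than $n_0/4$ times as long as the other. The right side of (1) has length at most $14\,|C_Q(x_j)|$, and $n_0/4>14$. So $C_Q(u_j)$ is the shorter block. The suffix following $w$ in (1) has length at most $3\,|C_Q(u_j)|$, and is therefore shorter than $C_Q(x_j)$.

Write $F(x)=G(x)C_P(x)$, and let $\prec$ denote the proper prefix relation. We have shown that
$$F(x_1)\prec w\prec F(x_1)C_Q(x_1),\qquad F(x_2)C_Q(x_2)\prec w\prec F(x_2)C_Q(x_2)^2. \tag{2}$$
In particular, $x_1\neq x_2$.

However, (2) also gives $|F(x_j)|\le |w|\le 3|F(x_j)|$. We have $|F(x)|=s(|x|+1)+s'$ for constants with $0\le s'\le 11\le s$. So $|x_1|+1$ and $|x_2|+1$ are within a factor six of each other.

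The first displayed blocks of $F(x_1)$ and $F(x_2)$ have the same exponent and start at the same position of $w$. Their lengths are within a factor six of each other, so they coincide by Lemma 4.5. Hence $x_1=x_2$, a contradiction. ∎

**Lemma 4.10.** *If $\gcd D=1$, then there are coprime available numbers $M,N\ge n_0$.*

*Proof.* Take an available $m\ge2$ with the fewest distinct prime divisors. Let $p$ be one of them, and choose $f\in D$ not divisible by $p$. Let $M$ and $N$ be powers of $m$ and $f$, respectively, that are at least $n_0$.

Apply Lemma 4.9 with $G$ empty and $U=L$, and remove the initial $b$. This shows that $\gcd(M,N)$ is available. It has fewer prime divisors than $m$, so it equals one. ∎

#### 4.4.3 Defining concatenation

**Theorem 4.11.** *If $\gcd D=1$, then $\mathrm{LA}(D)$ is complete.*

*Proof.* Take $M$ and $N$ from Lemma 4.10, and use this $M$ in the handles. We verify Definition 4.2 for $\gamma=H_0$.

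The code property is Lemma 4.6(2). Encoding is expressible because $M$ is available. To decode, obtain $C_M(L)$ from $H_0(L)$ by quotients with constants, apply Lemma 4.9 with $G$ empty, and remove the initial $b$. This returns $L$, since $r_1(x)=x$.

It remains to express $\mathit{Cat}$. By Lemma 4.9, each of the following maps can be applied to any expressible language:
$$H_i(x)\,x,\qquad x\,H_i(x),\qquad H_0(x)H_i(x)\,x,\qquad x\,H_i(x)H_0(x). \tag{3}$$
So can $H_i(x)$ and $H_0(x)H_i(x)$, by Lemmas 4.1 and 4.6(1).

Let $V=U\cup U\,U\,H_2(U)$. Fix a format with $\alpha_0=H_0$, and a function
$$f(x_1,\dots,x_n)=\alpha_{i_1}(x_1)\cdots\alpha_{i_n}(x_n)\qquad(n\le3).$$
We claim that its encoded graph
$$\Gamma_f=\{H_0(x_1)\cdots H_0(x_n)\,H_0(f(x_1,\dots,x_n))\mid x_1,\dots,x_n\in V\}$$
is expressible.

Indeed, $S=\alpha_{i_1}(V)\cdots\alpha_{i_n}(V)$ is expressible, and by (3) so is $\{s\,H_0(s)\mid s\in S\}$. By Lemma 4.6(2), the latter language is a table with column types $\alpha_{i_1}(V),\dots,\alpha_{i_n}(V),H_0(S)$. For each $i$, the maps above also provide a two-column table in this format that pairs $\alpha_i(x)$ with $H_0(x)$. Joining with these tables and projecting gives $\Gamma_f$.

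We apply the claim to three functions, each in its own format:
$$\begin{aligned}
f_1(x,y,w)&=\bigl(H_1(x)\,x\bigr)\,\bigl(y\,H_2(y)\bigr)\,H_3(w),\\
f_2(x,w)&=H_1(x)\,\bigl(w\,H_3(w)\bigr),\\
f_3(z,y,w)&=\bigl(H_1(z)\,z\bigr)\,H_2(y)\,H_3(w).
\end{aligned}$$
Cancelling common prefixes and suffixes gives
$$f_1(x,y,w)=f_2(x,w)\iff w=xy\,H_2(y),$$
$$f_3(z,y,w)=f_2(z,w)\iff w=z\,H_2(y).$$
So, for $x,y,z\in U$, we have $xy=z$ if and only if both equalities hold for some $w\in V$.

All columns of the three graphs are encoded by $H_0$. Hence $\mathit{Cat}$ is a projection of a join of $\Gamma_{f_1}$, $\Gamma_{f_3}$, two copies of $\Gamma_{f_2}$ and three copies of $H_0(U)$. This join has width at most $17\le k$. Lemma 4.3 now gives completeness. ∎

The translation introduces no letters other than $a$ and $b$, and both may occur freely in the input.

### 4.4 Two variables

The algebra can be applied to one rule at a time, also inside a recursion.

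**Theorem 4.12.** *Let $F$ be a fragment containing $\mathsf I$. Every query computable in $F$ is computable in $F-\{\mathsf A,\mathsf P\}$ with at most two variables per rule.*

*Proof.* Start from a program without arity and packing. We replace each rule $\rho$ by rules in the same stratum, using fresh auxiliary relation names.

First define $U=U_\rho$ by two-variable rules, using Lemma 3.2. For each negated predicate over a relation $R$, add
$$\bar R(x)\leftarrow U(x),\neg R(x).$$
If $\rho$ has a nonequality, also add
$$\mathit{Neq}(xayaxby)\leftarrow U(x),U(y),x\ne y.$$
Replace the negative literals of $\rho$ by the corresponding positive predicates over these relations. By Fact 2.1 and the choice of $U_\rho$, this does not change what $\rho$ derives.

One application of the resulting rule is a nonrecursive query without negation on its body relations. By Theorem 4.11 it is expressible in $\mathrm{LA}(\{2,3\})$. Replace it by the two-variable rules given by Lemma 3.2.

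We check correctness one stratum at a time. Let $J$ be the result of the original stratum. The auxiliary relations are defined nonrecursively from the original ones, so evaluating them on $J$ gives a finite instance $J'$. This is a model of the new stratum. By monotonicity, every model of the new stratum over the same input satisfies the original rules. It therefore contains $J$, and hence $J'$. So $J'$ is the least model.

The new program has negation, equations or a dependency cycle only if the original program did. ∎

## 5 Inexpressibility results

### 5.1 Powers with a common divisor

A *pattern* is a path expression without packing whose only variable, if any, is one path variable. Its *degree* is the number of occurrences of that variable. Each pattern $\alpha$ gives an operator $L\mapsto\alpha(L)$, and $\mathrm{pow}_e$ is such an operator of degree $e$.

Fix $d\ge2$ and a finite alphabet $\Sigma$ containing $a$ and $b$. In this subsection languages may be infinite. Let $\mathcal C_d$ be the class generated from $\Sigma^*$ and its finite subsets by union, intersection, concatenation, quotients, and all patterns over $\Sigma$ whose degree is divisible by $d$.

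**Lemma 5.1.** *Let $n$ be a positive integer not divisible by $d$. If $L\in\mathcal C_d$ contains $x^n$ for every $x\in\Sigma^*$, then $p\,\Sigma^*q\subseteq L$ for some $p,q\in\Sigma^*$.*

The proof first finds a substring that a derivation of $x^n$ never cuts, and turns it into a variable. This step is in the spirit of the inexpressibility arguments of [7]. It then follows the degree of that variable modulo $d$ through the derivation.

*Proof.* Fix an expression for $L$, and write $L_\nu$ for the language at node $\nu$ of its syntax tree.

**Step 1: A derivation labeled by patterns.** A membership $w\in L$ is witnessed by a subtree that keeps one child of each union node and all children of the other nodes. Each node $\nu$ is labeled by a word in $L_\nu$, and the root by $w$. The labels are related as follows.

- At a union or intersection, the children have the label of their parent.
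- At a concatenation or quotient, one of the three labels is the product of the other two.
- At a pattern node, the label is a fixed product of letters and copies of the child's label.

The total number of cut points in these products is at most a constant $J$ depending only on the expression. Let $\lambda$ bound the lengths of the words in the finite languages at the leaves. Take a derivation of $x^n$, where
$$x=b\,a\,b\,a^2\,b\cdots a^h\,b,\qquad h=J+\lambda+1 .$$

For each cut point, there is at most one $i\ge1$ such that an occurrence of $ba^ib$ has letters on both sides of the cut. Choose $i$ with $\lambda<i\le h$ for which this happens at no cut point. In every label, replace the run $a^i$ in each occurrence of $ba^ib$ by a variable $\xi$.

Each node $\nu$ now carries a pattern $V_\nu$. By the choice of $i$, all the relations between labels hold as identities of patterns. The labels at finite leaves are unchanged, and the root has degree $n$. Induction from the leaves gives
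$$V_\nu(s)\in L_\nu\qquad\text{for all } s\in\Sigma^*. \tag{4}$$

**Step 2: An invariant.** Call a set $Z\subseteq\Sigma^*$ *large* if for all $p,q\in\Sigma^*$ there are a word $p'$ beginning with $p$ and a word $q'$ ending with $q$ such that $p'\Sigma^*q'\subseteq Z$. Supersets of large sets are large. So is the intersection of two large sets: apply the definition for the first set to $(p,q)$, and for the second set to the resulting $(p',q')$.

Call a node *loose* if the degree of its pattern is not divisible by $d$. For a node $\nu$ of positive degree, let $u_\nu$ be the part of $V_\nu$ before the first $\xi$, and $v_\nu$ the part after the last $\xi$. Put
$$Z_\nu=\{z\in\Sigma^*\mid u_\nu\, z\, v_\nu\in L_\nu\}.$$
We claim that $Z_\nu$ is large for every loose node $\nu$. The root is loose, so this proves the lemma.

**Step 3: The induction.** Finite leaves and pattern nodes are not loose. At a leaf $\Sigma^*$ we have $Z_\nu=\Sigma^*$. Unions and intersections are covered by the closure properties of large sets. In the remaining cases, we omit the subscript for the loose node under consideration, and use subscripts 1 and 2 for its children.

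*Concatenation.* Here $V=V_1V_2$, so some child is loose. By symmetry, suppose it is the second. If $V_1$ has degree zero, then $Z_2\subseteq Z$.

Otherwise $u=u_1$ and $v=v_2$. Given $p$ and $q$, choose $p_2\Sigma^*q_2\subseteq Z_2$ with $q_2$ ending with $q$. By (4), $L_1$ contains $V_1(p)$, which has the form $upr$. Hence
$$p\,r\,u_2\,p_2\,\Sigma^*\,q_2\subseteq Z .$$

*Quotient.* By symmetry, consider $L_1\backslash L_2$, so that $V_2=V_1V$. If $V_1$ has degree zero, then the second child is loose and $Z_2\subseteq Z$. Otherwise $u_2=u_1$ and $v_2=v$, and at least one child is loose.

Suppose the second child is loose. Given $p$ and $q$, choose $p_2\Sigma^*q_2\subseteq Z_2$ with $q_2$ ending with $q$. By (4), $L_1$ contains $V_1(p_2)$, which has the form $u_2p_2r$. For every $z\in\Sigma^*q_2$,
$$V_1(p_2)\;uzv=u_2\,(p_2\,r\,u\,z)\,v_2\in L_2 .$$
So $p\,\Sigma^*q_2\subseteq Z$.

Finally, suppose the first child is loose, and choose $p_1\Sigma^*q_1\subseteq Z_1$. Given any $z\in\Sigma^*$, put $s=p_1q_1v_1uz$. The pattern $V_2$ has degree at least two, so for some word $r$,
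$$V_2(s)=u_1\,s\,r\,s\,v=\bigl[\,u_1\,p_1\,(q_1v_1uz\,r\,p_1)\,q_1\,v_1\,\bigr]\;uzv .$$
The whole word lies in $L_2$ by (4), and the bracketed word lies in $L_1$. Hence $z\in Z$, and so $Z=\Sigma^*$. ∎

**Theorem 5.2.** *Let $d,n\ge2$, with $n$ not divisible by $d$. The query $\mathrm{pow}_n(R)$ is not expressible in $\mathrm{LA}(\emptyset)$ extended with all patterns whose degree is divisible by $d$.*

*Proof.* Suppose some expression computes it. Let $\Sigma$ consist of $a$, $b$ and the letters in the expression.

All operators are monotone, and every path in a result depends on only finitely many input paths. So the value of the expression on the infinite input $R=\Sigma^*$ is the union of its values on the finite subsets of $\Sigma^*$. This union is $L=\{x^n\mid x\in\Sigma^*\}$.

For languages over $\Sigma$ we have $\mathrm{sub}(X)=(\Sigma^*\backslash X)/\Sigma^*$ and $\mathrm{atom}(X)=X\cap\Sigma$. Hence $L\in\mathcal C_d$. By Lemma 5.1, $L$ contains words of every sufficiently large length. But all lengths in $L$ are multiples of $n$. ∎

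Patterns of degree zero or one are already expressible in $\mathrm{LA}(\emptyset)$. So no single pattern, whatever letters it contains, makes $\mathrm{LA}(\emptyset)$ complete.

### 5.2 No powers

**Proposition 5.3.** *The query $\mathrm{pow}_2(R)$ is not expressible in $\mathrm{LA}^-(\emptyset)$.*

*Proof.* Given an expression, take $R=\{c,c'\}$ for two distinct letters not occurring in it. By induction, the value of each subexpression is closed under changing one occurrence of $c$ into $c'$, or conversely. The language $\{cc,c'c'\}$ is not. ∎

### 5.3 Variables

In this subsection programs may use packing. We read a packed path as a string in which the brackets are additional symbols.

**Proposition 5.4.** *No program with at most one variable per rule computes the query $S(@x)\leftarrow R(@x\,y)$.*

*Proof.* Given such a program, take $R=\{cc'\}$ for two distinct letters not occurring in it. Call a path *paired* if every $c$ is immediately followed by $c'$, and every $c'$ is immediately preceded by $c$. We show by induction that all components of derived facts are paired. Then $S(c)$ is never derived.

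Suppose a rule with a variable fires. By safety, the variable occurs in a component of a positive predicate, or in a positive equation whose other side has no variables. In both cases it occurs in an expression whose value is paired.

Only brackets and letters of the program precede its first occurrence in that expression, so its value does not begin with $c'$. Its last occurrence likewise shows that its value does not end with $c$. The value is thus paired, and so are the components of the head. ∎

**Proposition 5.5.** *A program without intermediate predicates that computes the query*
$$S(@x_n\cdots @x_1)\leftarrow R(@x_1\cdots @x_n)$$
*has a rule with at least $\sqrt{n-1}$ variables.*

*Proof.* Take $R=\{c_1\cdots c_n\}$, with distinct letters not occurring in the program. Only one fact is derived, so it is derived by a rule whose positive predicates are all over $R$. Fix the valuation used, and let the rule have $k$ variables. Call a substring $c_{i+1}c_i$ a *descent*.

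Variables in positive predicates have values without descents. A descent in the value of an expression either lies inside the value of one variable, or spans the values of two variable occurrences. By induction on the definition of limited variables, every descent in the head therefore consists of the last symbol of some variable's value and the first symbol of some variable's value.

There are at most $k^2$ such pairs, while the head has $n-1$ distinct descents. ∎

## 6 Putting the results together

We can now justify Table 1.

**Theorem 6.1.** *Let $D\subseteq\{2,3,\dots\}$.*

1. *$\mathrm{LA}(D)$ expresses exactly the queries of nonrecursive Sequence Datalog without negation if and only if $\gcd D=1$.*
2. *$\mathrm{LA}^-(D)$ expresses exactly the queries of nonrecursive Sequence Datalog if and only if $D\ne\emptyset$.*

*Proof.* The if-directions follow from Lemma 3.2 and Theorems 4.11 and 4.4.

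If $\gcd D\neq1$, then some $d\geq 2$ divides all members of $D$. By Theorem 5.2, $\mathrm{LA}(D)$ does not express the rule $S(x^{d+1})\leftarrow R(x)$. The remaining direction is Proposition 5.3. ∎

For example, the monotone query $\mathrm{pow}_3(R)$ can be expressed with $\mathrm{pow}_2$ as the only power, but every such expression must use difference.

**Theorem 6.2.** *Let $F$ be a fragment. If $\mathsf I\in F$, the least number of variables per rule that suffices, within $F$, for all queries of $F$ is two. If $\mathsf I\notin F$, no number suffices.*

*Proof.* Combine Theorem 4.12 with Propositions 5.4 and 5.5, whose queries use no features. ∎

## 7 Word equations

Let $\Sigma$ be a finite alphabet with at least two letters, two of which we take as $a$ and $b$. A language over $\Sigma$ is *expressible by word equations* [7] if it is the set of values of one unknown in the solutions of an equation over $\Sigma$.

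We use the following result from [7]: conjunctions and disjunctions of word equations can be replaced by a single equation with additional, existentially quantified unknowns.

**Theorem 7.1.** *Let $D\subseteq\{2,3,\dots\}$. Consider the class generated from $\Sigma^*$ and its finite subsets by union, intersection, concatenation, quotients, and $\mathrm{pow}_e$ for $e\in D$. It equals the class of languages expressible by word equations if and only if $\gcd D=1$.*

*Proof.* Each operator is definable from its arguments by a positive existential formula over word equations. So every language in the generated class is expressible.

Suppose $\gcd D=1$. Let $L$ be the set of values of $x_1$ in the solutions of an equation $u=v$ with unknowns $x_1,\dots,x_k$. The rule
$$S(x_1)\leftarrow R(x_1),\dots,R(x_k),\;u=v$$
has neither arity nor packing, so the proof of Theorem 4.11 translates it into an expression of $\mathrm{LA}(D)$ with all its letters in $\Sigma$. As in the proof of Theorem 5.2, the value of this expression on $R=\Sigma^*$ is the union of its values on the finite subsets of $\Sigma^*$. This union is $L$. Eliminating $\mathrm{sub}$ and $\mathrm{atom}$ as in that proof puts $L$ in the generated class.

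If instead some $d\ge2$ divides all members of $D$, then the generated class is contained in $\mathcal C_d$. By Lemma 5.1 it misses the language of $(d+1)$th powers, which is expressed by $x=y^{d+1}$. ∎

## 8 Conclusion

For flat unary queries, the redundancy of arity extends to the algebra and, given intermediate predicates, to a bound of two variables per rule. The limit lies in copying. One power is enough with difference, whereas without difference the exponents must have greatest common divisor one. Our translations lengthen paths by large constant factors, and we make no claim about their efficiency.

Several classical normal forms are related, but rely on auxiliary letters. Post's normal systems [9] need only one variable per production, using recursion and an enlarged finite alphabet. Book [3] represents language classes by means of homomorphic replication, where homomorphisms can erase markers. Our algebras have neither reserved letters nor homomorphisms.

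Among more recent formalisms, the algebras of document spanners [4] and the closely related logic FC [6] use relations with many columns or formulas with many variables. Thompson, Schweikardt and Freydenberger [12] give a variable-free description of the regular languages definable in FC. Theorem 7.1 concerns a different class, and also covers its nonregular members.

We end with two questions. Theorem 5.2 shows that a set of patterns of degree at least two can make $\mathrm{LA}(\emptyset)$ complete only if the degrees have greatest common divisor one. We proved the converse for powers. Does it hold for arbitrary patterns? And what is the exact expressive power of the incomplete algebras: can $\mathrm{pow}_2$, for instance, be expressed in $\mathrm{LA}(\{4,6\})$?
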